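\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ql}{\overline{\mathbb{Q}}_\ell}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\IC}{\operatorname{IC}}
\newcommand{\pH}{{}^{p}\!H}

\begin{document}

\title{Folds, Stress Matrices and the Ambiguity of Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complex completions of a generic rectangular matrix of rank $d$ when the observed entries leave finitely many of them. For every such pattern, the permutation representation of the Galois group on the completions is multiplicity free, its irreducible summands are defined over the rationals, and they are indexed by distinct families of stress matrices of non-generic frameworks. The simplest source of ambiguity is a {\em fold}, a hypersurface of frameworks with one infinitesimal motion that is blocked at second order. For patterns with no redundant entries, every fold acts as a reflection on one of the summands and so gives rise to a Weyl group. We also prove that folds account for all of the ambiguity, provided that every critical hypersurface involving both factors of the matrix is a fold. A randomized algorithm checks this hypothesis in polynomially many arithmetic operations and, when it holds, finds exactly which entries are uniquely determined. An efficient exact test for the remaining patterns is left open.
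\end{abstract}

\section{Introduction}

When a partially observed low-rank matrix has several completions, where do they come from? Singer and Cucuringu \cite{SC} showed that uniqueness of completion can be studied with the tools of rigidity theory. The rank of their completion matrix decides whether a generic matrix has finitely many completions. To single out the patterns with only one, they proposed testing the rank of a stress matrix of a generic framework, following the characterization of global rigidity by Connelly \cite{Con} and by Gortler, Healy and Thurston \cite{GHT}.

The stress condition turned out to be sufficient for unique completion but not necessary \cite{KTT,JJT}. The gap is widest for patterns with exactly as many entries as parameters. Their generic frameworks have no stresses, yet some of these patterns have one completion and others have many. Later sufficient conditions rely on vertex redundancy, high connectivity or a special structure of the pattern \cite{JJT,GJJV,Tsa}. For a single entry, finiteness can be tested efficiently \cite{KTT}. The corresponding uniqueness question for distances has a sufficient stress condition \cite{Gar} and a complete answer in the plane \cite{JT}. The main obstacle to a necessary condition is that completions can escape to infinity while the observed entries stay bounded, so the degree argument of \cite{GHT} is not available.

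We show that stress matrices still govern the problem, once the stresses of {\em non-generic} frameworks are admitted. We work over $\C$, in any rank $d$, with rectangular patterns that have finitely many completions. Let $\Gamma$ be the group of permutations of the completions obtained by moving the data around closed loops, and let $s$ be the number of redundant entries. We prove the following.
\begin{enumerate}
\item For every such pattern, the permutation representation of $\Gamma$ is a sum of pairwise non-isomorphic irreducible representations defined over $\Q$. Each has its own {\em tight family}, a component of dimension $s+2dr$ of the set of rank-$r$ matrices supported on the pattern (Theorem \ref{th:tight}).
\item If $s=0$, each fold singles out a summand on which it acts as a reflection (Theorem \ref{th:reflection}).
\item If every two-sided critical hypersurface is a fold, then an entry is uniquely determined if and only if no fold moves it (Theorem \ref{th:purity}). The hypothesis and the criterion can both be tested efficiently (Algorithm \ref{alg}).
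\item If the hypothesis of item 3 holds, $s=0$, the matrix is $n\times n$, and the stress matrix of every fold has rank $n-d$, then $\Gamma$ is the full symmetric group (Corollary \ref{cor:sym}).
\end{enumerate}
The hypothesis of item 3 is not automatic, so these results fall short of an efficient test that is exact for all patterns.

Several ingredients are borrowed. Critical hypersurfaces are the factors of the pure condition of White and Whiteley \cite{WW}, and the fold condition is a second-order condition as in \cite{CW}. Averaging two equivalent frameworks is classical. It underlies the invertibility of quadratic maps with constant Jacobian \cite{Wang}, and Gortler and Thurston \cite{GT} combined it with rescaling. Section \ref{sec:stress} follows the Fourier transform approach to the Springer correspondence \cite{HK,Bry}, which Chen, Vilonen and Xue \cite{CVX} related to families of quadrics. Unlike the maps in Springer theory, ours is not proper. Obtaining a symmetric group from transpositions follows Harris \cite{Har}.

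Section \ref{sec:basic} collects definitions and quoted results. Section \ref{sec:folds} treats folds and the algorithm, and uses no sheaf theory. Section \ref{sec:stress} relates stress matrices to $\Gamma$, and Section \ref{sec:summary} is a summary and discussion.

\section{Completion and rigidity: basic definitions and results}
\label{sec:basic}

A {\em pattern} is a bipartite graph $G$ on $n_1\geq d$ rows and $n_2\geq d$ columns, with a set $E$ of $m$ edges. A {\em framework} is a point $p=(U,V)$ of $K=\C^{n_1\times d}\times\C^{n_2\times d}$. Write $X(p)=UV^T$, and let $f(p)\in\C^E$ be the vector of observed entries. We have
\begin{equation}
\label{expand}
f(a+tb)=f(a)+t\,C(a)b+t^2f(b),
\end{equation}
where $C(a)$ is the {\em completion matrix}. The word {\em general} means outside a proper algebraic subset.

Let $M$ be the Zariski closure of $f(K)$. The pattern is {\em locally completable} if $\dim M=\dim K-d^2$. We assume this throughout. Put $s=m-\dim M$, and call $G$ {\em minimal} if $s=0$.

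A general $y\in M$ has finitely many completions of rank at most $d$, all of rank exactly $d$. The fiber $f^{-1}(y)$ consists of one copy of $GL(d)$ for each of them. Over a dense open subset of $M$ the completions form a connected covering. Its monodromy group $\Gamma$ is also the Galois group of the problem. An entry is {\em uniquely determined} if it has the same value in all completions of a general $y$. In that case it is also uniquely determined for generic real matrices.

We identify the dual of $\C^E$ with the $n_1\times n_2$ matrices $\Omega$ supported on $E$. The quadratic form
\[
Q_\Omega(p)=\langle\Omega,f(p)\rangle=\operatorname{tr}(U^T\Omega V)
\]
has rank $2d\rank\Omega$, and its radical is
\[
K_\Omega=\{(U,V):\ \Omega^TU=0,\ \Omega V=0\}.
\]
We call $\Omega$ a {\em stress matrix} of $p$ if $p\in K_\Omega$, that is, if $\Omega$ annihilates the image of $C(p)$.

Fix a general framework, and let $K_0$ be the intersection of the spaces $K_\Omega$ over its stress matrices. Thus $K_0$ consists of the pairs $(U,V)$ whose columns lie in certain subspaces $W_1\subseteq\C^{n_1}$ and $W_2\subseteq\C^{n_2}$, respectively. For a minimal pattern $K_0=K$. The next lemma is the completion form of an argument in \cite{Con,GHT}.

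\begin{lemma}
\label{lem:leaf}
The set $f(K_0)$ is dense in a linear space $L_0$ of dimension $N=\dim K_0-d^2$. An entry is uniquely determined if and only if it is constant on the general fibers of $f:K_0\to L_0$.
\end{lemma}

\begin{proof}
By generic smoothness, the image of $C(q)$ is the tangent space $T_yM$ at every point $q$ over a general $y$. Hence all points of a general fiber have the same stress matrices. So do all general points of $K_0$, since the dimension of the stress space is upper semicontinuous. Thus $K_0$ is the closure of a general fiber of the map $p\mapsto T_{f(p)}M$, and it contains the $f$-fibers of its general points. Its image is dense in a general fiber of the Gauss map of $M$, which is linear by biduality \cite{GKZ}. Both assertions follow.
\end{proof}

We use the following case of the $L^2$ extension theorem.

\begin{theorem}[Ohsawa and Takegoshi \cite{OT}; see \cite{Dem}]
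\label{th:OT}
Let $Y$ be a Stein manifold with a locally biholomorphic map to a ball in $\C^N$, and give $Y$ the pullback of Lebesgue measure. For values $c_1,\ldots,c_k$ prescribed on a finite fiber, there is a holomorphic $\varphi$ on $Y$ with these values and
\[
\int_Y|\varphi|^2\leq C\sum_i|c_i|^2.
\]
The constant $C$ depends only on $N$ and the radius of the ball.
\end{theorem}

The remaining facts are needed only in Section \ref{sec:stress}. We use mixed $\ell$-adic complexes over a finite field of large odd characteristic. We write $\pH^0$ for perverse cohomology, $\IC$ for intersection complexes, and $\mathcal L_\psi$ for the Artin--Schreier sheaf of a nontrivial additive character $\psi$.
\begin{itemize}
\item[(F1)] Direct image with compact supports and perverse truncation preserve the property of having weights $\leq w$. The stalk $H^i$ of such a complex has weights $\leq w+i$. Its $\pH^0$ has a largest quotient that is pure of weight $w$, which we call the {\em top part}. The top part is geometrically a direct sum of simple intersection complexes \cite[Section 5]{BBD}. Nearby cycles commute with perverse cohomology \cite{Ill}.
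\item[(F2)] The Fourier transform $\mathcal F\mapsto\widehat{\mathcal F}$ on an $m$-dimensional vector space is an equivalence that commutes with perverse cohomology and raises weights by $m$. Its stalk at $\Omega$ is $R\Gamma_c(\mathcal F\otimes\mathcal L_\psi(\Omega))[m]$ \cite{Lau}. For a quadratic form $Q$ of rank $R$ in $n$ variables, $H^*_c(\mathcal L_\psi(Q))$ is one-dimensional, of degree and weight $2n-R$. In a family of forms of constant rank it gives a lisse sheaf.
\item[(F3)] Over $\C$, the Fourier transform of a scaling-equivariant perverse sheaf preserves its characteristic cycle, the conormal variety of a cone being identified with that of the dual cone \cite{Bry}. The conormal variety of a hypersurface occurs in the cycle of $\IC(\rho)$ with multiplicity $\dim\rho-\dim\rho^\tau$, where $\rho$ is a local system on a dense open set and $\tau$ is its local monodromy around the hypersurface.
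\end{itemize}
All complexes that we transform are scaling-equivariant, because $f(\lambda U,V)=\lambda f(U,V)$. For these the transform can be defined without $\psi$, over any base \cite{Lau2}. By spreading out \cite[Section 6]{BBD}, the group $\Gamma$, the simple constituents of our complexes and the supports of their transforms correspond over $\C$ and in large characteristic. We pass freely between the two settings.

\section{Folds and global completion}
\label{sec:folds}

\subsection{Critical hypersurfaces}

A {\em critical hypersurface} is an irreducible hypersurface in $K_0$ along which the differential of $f:K_0\to L_0$ is not onto. The image of this differential depends only on the column spaces of $U$ and $V$. Hence each critical hypersurface is invariant under $GL(d)\times GL(d)$. It is {\em one-sided} if it is defined by an equation in $U$ alone or in $V$ alone, and {\em two-sided} otherwise.

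To remove the trivial motions, choose a set $I$ of $d$ rows and let $\mathcal U\subset K_0$ be the affine space on which the submatrix $U_I$ is the identity. The open set $\det U_I\neq0$ in $K_0$ is isomorphic to $\mathcal U\times GL(d)$, and $X$ depends only on the first factor. Let $J$ be the $N\times N$ Jacobian matrix of $f:\mathcal U\to L_0$, and let $F=\det J$. The two-sided critical hypersurfaces correspond to the irreducible factors of $F$ that involve both $U$ and $V$.

A two-sided critical hypersurface $H$ is a {\em fold} if, at a general $a\in H\cap\mathcal U$, the kernel of $J(a)$ is spanned by one vector $b=b(a)$ and
\[
f(b)\notin\operatorname{im}J(a).
\]
By (\ref{expand}), this says that the motion $b$ is blocked at second order. When $J(a)$ has corank one, we can write $\operatorname{adj}J(a)=b\,\omega^T$ with $\omega$ spanning the cokernel. Jacobi's formula then gives
\begin{equation}
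\label{jacobi}
\nabla F(a)\cdot b=2\langle\omega,f(b)\rangle.
\end{equation}
So at a fold, $b$ is transversal to $H$. The two maps
\begin{equation}
\label{normal}
(a,t)\mapsto a+t\,b(a)\in\mathcal U,\qquad (a,u)\mapsto f(a)+u\,f(b(a))\in L_0,
\end{equation}
with $a\in H\cap\mathcal U$, are therefore local biholomorphisms. In these coordinates $f$ is $u=t^2$.

Let $x$ be a rational function of the matrix $X(p)$, $p\in K_0$. The fold {\em moves} $x$ if $x(a+tb)-x(a-tb)$ is not identically zero. For an entry $x=X_{ij}$ this difference is $2t\,\nabla X_{ij}(a)\cdot b$.

Two examples in rank two show the possibilities. For the $4\times4$ pattern with missing diagonal, the critical frameworks are those whose row vectors and column vectors have the same cross-ratio. A direct computation shows that this hypersurface is a fold. Next take disjoint fully observed blocks of sizes $4\times2$ and $2\times4$, and add a matching between the four rows of the first and the four columns of the second. The same equation is critical. However, the blocks are now aligned by four linear equations, so the completion is unique and the hypersurface is not a fold.

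\subsection{When folds account for all ambiguity}

Two completions might be exchanged by branching at infinity, where no fold is visible. The next theorem shows that such branching cannot be the only cause of an ambiguity unless it leaves a finite trace.

\begin{theorem}
\label{th:purity}
Let $G$ be locally completable, and let $x$ be a rational function of $X(p)$, $p\in K_0$.
\begin{itemize}
\item[(i)] If some fold moves $x$, then $x$ is not constant on the general fibers of $f:K_0\to L_0$.
\item[(ii)] If every two-sided critical hypersurface is a fold, and no fold moves $x$, then $x$ is constant on the general fibers.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from (\ref{normal}), because the points $a+tb$ fill an open set.

For (ii), suppose that $p=(U,V)$ and $q=(U',V')$ lie over a general $y\in L_0$ and that $x(p)\neq x(q)$. We bring $p$ and $q$ together, and then show that square-integrable functions both can and cannot separate them.

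{\em Step 1: a collision.} Replace $q$ by $(\lambda U',\lambda^{-1}V')$, which does not change $X(q)$. Put $a=(p+q)/2$ and $b=(p-q)/2$. A homogeneous polynomial that is nonzero at $U$ is nonzero at $U+\lambda U'$ for general $\lambda$, and likewise for $V+\lambda^{-1}V'$. So we may assume that $a$ lies on no one-sided critical hypersurface and that $\det U_I\neq0$ at $a$. By (\ref{expand}), $C(a)b=0$. Hence
\[
p_t=a+tb\qquad\mbox{and}\qquad q_t=a-tb
\]
have the same image $y_t$ for every $t$.

The function $x$ is algebraic over $\C(L_0)$. Choose a nonzero polynomial $\Delta$ on $L_0$ such that the roots of the minimal polynomial of $x$ form an unramified covering of $\{\Delta\neq0\}$. Let $Y$ be the part of this covering over a ball centered at $f(a)$. It is a Stein manifold. Since $y_1=y$ is general, for all but finitely many $t$ we have $\Delta(y_t)\neq0$ and $x(p_t)\neq x(q_t)$.

{\em Step 2: square-integrable functions extend to $a$.} Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $Y$. Take a neighborhood $\mathcal N$ of $a$ that maps into the ball and avoids the one-sided critical hypersurfaces and $\{\det U_I=0\}$. For $\varphi\in\mathcal H$, the function $\Phi=\varphi(f,x)$ is holomorphic on $\mathcal N$ outside a hypersurface.

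Near a non-critical point of $\mathcal N$ we have $x=\xi\circ f$, where $\xi$ is a meromorphic function on an open subset of $L_0$. The same holds near a general point of a fold, because $x$ is even in the coordinate $t$ of (\ref{normal}). In both cases $\varphi(y,\xi(y))$ is holomorphic outside a hypersurface and square-integrable, so it extends holomorphically. By hypothesis these two cases cover $\mathcal N$ up to an analytic set of codimension two. Hence $\Phi$ extends holomorphically to all of $\mathcal N$.

{\em Step 3: the contradiction.} For small $t\neq0$, the map
\[
\varphi\mapsto\frac{\Phi(p_t)-\Phi(q_t)}{t}
\]
is a continuous linear functional on $\mathcal H$. By Step 2 it stays bounded as $t\to0$, for each $\varphi$. By the uniform boundedness principle, the norms of these functionals stay bounded along a sequence $t\to0$.

On the other hand, $p_t$ and $q_t$ give distinct points of $Y$ over $y_t$. Theorem \ref{th:OT} provides a function with values $1$ and $0$ at these points, and with norm bounded independently of $t$. So the norms of the functionals are at least a constant times $1/|t|$, a contradiction.
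\end{proof}

The hypothesis of (ii) holds whenever the stress test of \cite{SC} succeeds. Then $\dim W_1=\dim W_2=d$, the map $f$ is linear on $\mathcal U$, and $F$ is constant. For minimal patterns the hypothesis is also preserved by adding a row or a column with $d$ entries, which multiplies $F$ by a one-sided determinant.

\subsection{A randomized algorithm}

There is no need to factor $F$, because a random line meets every critical hypersurface in general points. Algorithm \ref{alg} uses only linear algebra and univariate greatest common divisors. It assumes exact arithmetic and random choices from a continuous distribution.

\begin{algorithm}[h]
\caption{Uniquely determined entries of $n_1\times n_2$ rank-$d$ matrices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A locally completable pattern $G$.
\STATE Compute the stress matrices of a random framework, and from them $K_0$, $L_0$ and $\mathcal U$.
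\STATE Choose a random line $a(t)=(U(t),V(t))$ in $\mathcal U$, a random point $(U_*,V_*)\in\mathcal U$, and a random $z\in L_0$.
\STATE Let $\mu(t)$ be the squarefree part of $F(a(t))$, with the roots of $F(U(t),V_*)\,F(U_*,V(t))$ removed.
\STATE Put $b(t)=\operatorname{adj}J(a(t))\,z$ and $\gamma(t)=\nabla F(a(t))\cdot b(t)$. Let $\mu_0=\mu/\gcd(\mu,\gamma)$.
\STATE Report $(i,j)$ as ambiguous if $\mu_0$ does not divide $\nabla X_{ij}(a(t))\cdot b(t)$.
\STATE If $\gcd(\mu,\gamma)=1$, report all other entries as uniquely determined. Otherwise leave them undecided.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm \ref{alg} uses a number of arithmetic operations polynomial in $n_1+n_2$. With probability one all its reports are correct, and $\gcd(\mu,\gamma)=1$ if and only if every two-sided critical hypersurface is a fold.
\end{proposition}

\begin{proof}
All the polynomials in $t$ have degree $O(N)$ and can be found by interpolation. Let $t_0$ be a root of $F(a(t))$. With probability one, $F(U(t_0),V_*)=0$ exactly when $F(U(t_0),\cdot)$ vanishes identically. Since $a(t_0)$ is a general point of its hypersurface, this happens exactly when that hypersurface is defined by an equation in $U$. The same applies to $V$. So the roots of $\mu$ give general points of the two-sided critical hypersurfaces, at least one on each.

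The adjugate vanishes in corank two or more. By (\ref{jacobi}), the roots of $\mu_0$ are therefore exactly those that lie on folds, and at these $b(t)$ spans the kernel of $J$. The claims now follow from Lemma \ref{lem:leaf} and Theorem \ref{th:purity}.
\end{proof}

\section{Stress matrices and the symmetries of the completions}
\label{sec:stress}

\subsection{Tight families}

We now make no assumption on the critical hypersurfaces. A {\em tight family} of rank $r$ is an irreducible component $\Sigma$ of the set of matrices of rank at most $r$ supported on $E$, whose general member has rank $r$, and such that
\[
\dim\Sigma=s+2dr.
\]

The origin of this count can be seen over a finite field. The Fourier transform of the function $y\mapsto|f^{-1}(y)|$ is the Gauss sum of $Q_\Omega$, whose absolute value depends only on $\rank\Omega$. A family contributes to Parseval's identity on the same scale as a general fiber precisely when it has the dimension above. The proof below is a refinement of this observation that keeps track of $\Gamma$.

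\begin{theorem}
\label{th:tight}
Let $G$ be locally completable in rank $d$. The complex permutation representation of $\Gamma$ on the completions is a direct sum of pairwise non-isomorphic irreducible representations, each defined over $\Q$. For each summand $\rho$, the support $\Sigma_\rho$ of the Fourier transform of $\IC(M,\rho)$ is a tight family, and distinct summands have distinct families.
\end{theorem}

In particular, the number of orbits of $\Gamma$ on ordered pairs of completions is at most the number of tight families. Since $f$ is not proper, we must separate the general fibers from everything else, and we do so by weights.

\begin{lemma}
\label{lem:survive}
Let $\mathcal F$ have weights $\leq w$. Suppose that the simple summands of its top part with support $\Sigma$ have total generic rank $k$, and let $e=\dim\Sigma$. At a general point $x\in\Sigma$, the natural map
\[
H^{-e}(\pH^0\mathcal F)_x\longrightarrow H^{-e}(\mathcal F)_x
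\]
has rank at least $k$.
\end{lemma}

\begin{proof}
At a general point of $\Sigma$, a perverse sheaf has no cohomology in degrees above $-e$. This has two consequences. First, the source equals $H^{-e}({}^p\tau_{\leq0}\mathcal F)_x$, which defines the map. Second, the source surjects onto $H^{-e}$ of the top part, so it has a quotient of dimension $k$ and weight $w-e$. The kernel of the map is a quotient of $H^{-e-1}({}^p\tau_{>0}\mathcal F)_x$, which has weights at most $w-e-1$ by (F1).
\end{proof}

{\em Proof of Theorem \ref{th:tight}.}
Put $w=\dim K+d^2$ and
\[
\mathcal A=Rf_!\Ql[w],\qquad \mathcal G=\widehat{\mathcal A}.
\]
Then $\mathcal A$ has weights $\leq w$. Let $\mathcal T$ be its top part. By (F2), $\mathcal G$ has weights $\leq w+m$, and its top part is $\widehat{\mathcal T}$.

On a dense open subset of $M$, the sheaf $\pH^0\mathcal A$ is $R^{2d^2}f_!\Ql[\dim M]$. It is pure of weight $w$, and its monodromy is the permutation representation on the components of the fiber. So each $\IC(M,\rho)$ occurs in $\mathcal T$ as often as $\rho$ occurs in the permutation representation.

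By (F2), the stalk of $\mathcal G$ at a matrix $\Omega$ of rank $r$ is $R\Gamma_c(K,\mathcal L_\psi(Q_\Omega))[w+m]$. It is one-dimensional, and it sits in degree
\begin{equation}
\label{degree}
2\dim K-2dr-w-m=-(s+2dr).
\end{equation}
Let $\Sigma$ be the support of a simple summand of $\widehat{\mathcal T}$, with dimension $e$ and general rank $r$. Lemma \ref{lem:survive} shows that $e=s+2dr$, that this summand has generic rank one, and that no other summand has support $\Sigma$. Hence each $\rho$ occurs once, and distinct summands have distinct supports.

Next we show that $\Sigma$ is a component of the rank-$r$ locus. Work near a general point of $\Sigma$, and let $i$ be its inclusion. By (\ref{degree}), $i^*\mathcal G=\mathcal L[e]$ with $\mathcal L$ lisse of rank one, so $i_*i^*\mathcal G$ is perverse. By Lemma \ref{lem:survive}, the restriction morphism
\begin{equation}
\label{res}
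\operatorname{res}:\mathcal G\longrightarrow i_*i^*\mathcal G
\end{equation}
is nonzero on $\pH^0$. Suppose that $\Sigma$ lies in an irreducible set $\Sigma'$ of dimension $e+1$ and general rank $r$. Then $\mathcal L$ extends to $\Sigma'$ in the same way. Let $\nu$ be the normalization of $\Sigma'$, which is smooth over our neighborhood. Follow $\operatorname{res}$ by the injection of $i_*\mathcal L[e]$ into the direct image of its pullback to $\nu^{-1}(\Sigma)$. The composite factors through $\nu_*\nu^*\mathcal L[e]$, whose only perverse cohomology is in degree one. So $\operatorname{res}$ vanishes on $\pH^0$, a contradiction. Thus $\Sigma$ is a tight family.

Finally, take the characteristic prime to $|\Gamma|$. Given $j$ prime to $|\Gamma|$, Dirichlet's theorem provides a prime $\ell$ congruent to $j$ modulo $|\Gamma|$ and to $1$ modulo the characteristic. Then $\psi$ takes values in $\Q_\ell$. The Galois group of $\Ql/\Q_\ell$ therefore permutes the summands $\rho$ without changing $\Sigma_\rho$, so it fixes each of them. Hence their characters are invariant under $\zeta\mapsto\zeta^j$ on the $|\Gamma|$-th roots of unity, for every $j$, and so are rational. A representation with rational character that occurs exactly once in a rational representation is defined over $\Q$.
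\endproof

\subsection{Folds are reflections}

For a minimal pattern, the stress matrices of a fold give an explicit tight family. The monodromy around the fold may permute many completions at once, including some that go to infinity. Even so, on the summand attached to this family it is a single reflection.

\begin{theorem}
\label{th:reflection}
Let $G$ be minimal and let $H$ be a fold. Let $\Sigma$ be the closure of the set of stress matrices of general points of $H$. Let $\tau\in\Gamma$ be the local monodromy around the hypersurface $D=\overline{f(H)}$. Then $\Sigma=\Sigma_\rho$ for a summand $\rho$, and $\tau$ acts on $\rho$ as a reflection. Consequently the normal subgroup generated by $\tau$ acts on $\rho$ as a Weyl group.
\end{theorem}

\begin{proof}
{\em Step 1: the geometry of $\Sigma$.} A general $a\in H$ has a one-dimensional stress space, which is conormal to $D$ at $f(a)$. So $\Sigma$ is the cone dual to $D$. The pairs $(a,\Omega)$ form an irreducible variety $\Lambda$ of dimension $\dim K$.

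Take a general pair, and let $r=\rank\Omega$. Every point of $K_\Omega$ near $a$ is critical and therefore lies on $H$. So the general fiber of $\Lambda\to\Sigma$ is $K_\Omega$, and $e=\dim\Sigma=2dr$. Moreover, $\Lambda$ dominates the conormal variety of $D$. By biduality, $f(K_\Omega)$ is dense in $(T_\Omega\Sigma)^\perp$. If $W$ is a complement to $T_\Omega\Sigma$, this says that $f$ restricts to a dominant map
\begin{equation}
\label{slice}
g:K_\Omega\longrightarrow W^*,
\end{equation}
whose general fibers have dimension $d^2$.

{\em Step 2: $\Sigma$ is a support.} We show that (\ref{res}) is nonzero on $\pH^0$. For general $\Omega\in\Sigma$, restriction to the slice $\Omega+W$, shifted by $[-e]$, commutes with the perverse cohomology of $\mathcal G$. So we may work on this slice.

Write $K=K_\Omega\oplus K'$, and consider the quadratic forms
\[
Q_{\Theta,t}(k,k')=Q_\Omega(k')+Q_\Theta(k+tk'),\qquad \Theta\in W,\quad t\in\mathbb A^1.
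\]
Let $\mathcal E$ be the complex on $W\times\mathbb A^1$ obtained by taking the direct image with compact supports of $\mathcal L_\psi(Q_{\Theta,t})[w+m-e]$. Its restriction to $\Theta=0$ is constant of rank one, which gives a restriction morphism $\operatorname{res}_t$ for each $t$.

For $t\neq0$, the substitution $k\mapsto tk$ turns $Q_{\Theta,t}$ into $Q_{\Omega+t^2\Theta}$. So $\operatorname{res}_t$ is the morphism on the slice, up to a dilation.

For $t=0$ the form splits. Up to a one-dimensional factor, $\mathcal E_0$ is then the Fourier transform of $Rg_!\Ql[\dim K_\Omega+d^2]$. The morphism $\operatorname{res}_0$ is the transform of the trace morphism to the constant sheaf on $W^*$. Since $g$ is dominant, the trace is generically onto, so $\operatorname{res}_0$ is nonzero on $\pH^0$.

Now $\operatorname{res}_0$ factors through the specialization morphism from $\mathcal E_0$ to the nearby cycles of $\mathcal E$. These commute with $\pH^0$ by (F1). Hence $\operatorname{res}_t$ is nonzero on $\pH^0$ for $t\neq0$, as required.

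The target of (\ref{res}) is simple, and by (F2) it is pure of weight $(2\dim K-2dr)+e=w+m$. It is therefore a quotient of the top part. So $\mathcal T$ has a simple summand $\mathcal B$ whose transform has support $\Sigma$ and generic rank one.

{\em Step 3: the reflection.} By (F3), the conormal variety of $D$ occurs with multiplicity one in the characteristic cycle of $\mathcal B$. So the support of $\mathcal B$ is either $D$ or all of $\C^E$. If it were $D$, Lemma \ref{lem:survive} applied to $\mathcal A$ would give
\[
H_c^{2d^2+1}(f^{-1}(y))\neq0
\]
for general $y\in D$. This is impossible, because $f^{-1}(D)$ is a hypersurface and so this fiber has dimension $d^2$.

Thus $\mathcal B=\IC(\rho)$ for a summand $\rho$, and (F3) gives $\dim\rho-\dim\rho^\tau=1$. Since $\rho$ is defined over $\Q$ and $\tau$ has finite order, the remaining eigenvalue is $-1$. A finite group generated by reflections over $\Q$ is a Weyl group.
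\end{proof}

The rank $n-d$ is the one that certifies uniqueness in the stress test for $n\times n$ matrices. At a fold, the same rank leads to the largest possible symmetry.

\begin{corollary}
\label{cor:sym}
Let $G$ be a minimal $n\times n$ pattern. If the general stress matrix of some fold has rank $n-d$, then $\Gamma$ contains a transposition. If every two-sided critical hypersurface is such a fold, then $\Gamma$ is the full symmetric group on the completions.
\end{corollary}

\begin{proof}
We keep the notation of Theorem \ref{th:reflection}, with $r=n-d$. Then $\Sigma$ has codimension $d^2$. Let the columns of $U_0$ and $V_0$ be bases of the left and right kernels of a general $\Omega\in\Sigma$. The set $f(K_\Omega)$ consists of the observed entries of the matrices $U_0BV_0^T$, with $B\in\C^{d\times d}$. By (\ref{slice}) it has dimension $d^2$. Dually, $\Theta\mapsto U_0^T\Theta V_0$ is onto $\C^{d\times d}$.

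This last map is the differential at $\Omega$ of the Schur complement. Hence near $\Omega$, the matrices of rank at most $r+j$ supported on $E$ have pure codimension $(d-j)^2$. A tight family of rank $r+j$ has codimension $d^2-2dj$, and the two agree only for $j=0$. So no other tight family contains $\Sigma$.

If $\tau$ acts nontrivially on a summand $\rho'$, then $\Sigma\subseteq\Sigma_{\rho'}$ by (F3). Theorem \ref{th:tight} then gives $\rho'=\rho$. So $\tau$ is a reflection on the whole permutation representation, that is, a transposition. It exchanges the two completions $X(a\pm tb)$ of (\ref{normal}).

Under the second hypothesis, join two completions when they are exchanged by a conjugate of one of these transpositions. The components of this graph are blocks for $\Gamma$. By the Galois correspondence there is a rational function $x$ of the matrix that is constant on each block and separates the blocks. No fold moves $x$, so by Theorem \ref{th:purity} there is only one block. The transpositions along the edges of a connected graph generate the symmetric group.
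\end{proof}

Under the second hypothesis, every missing entry is therefore either uniquely determined or different in all completions. If there are at least five completions, no entry of the second kind can be expressed by radicals in the observed entries.

\section{Summary and Discussion}
\label{sec:summary}

The stress test looks at a generic framework, and for a minimal pattern it has nothing to look at. We have shown that information about the completions is carried by the stress matrices of special frameworks. For every locally completable rectangular pattern, each irreducible summand of the action on the completions comes from its own tight family. For minimal patterns, the families that come from folds give reflection representations. When all two-sided critical hypersurfaces are folds, the folds determine exactly which entries are unique, and they can be found along one random line.

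The main open problem is to treat the two-sided critical hypersurfaces that are not folds. In the second example of Section \ref{sec:folds} such a hypersurface is harmless, but we do not know whether this is always so. If it is, then the entries that Algorithm \ref{alg} leaves undecided are all uniquely determined, and the algorithm is exact for every locally completable pattern. It would also be interesting to know which Weyl groups occur, and whether tight families have a combinatorial description in rank two.

\end{document}
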